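\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Well-posedness for mean field type FBSDEs: a sharp threshold for centered nonlinear interactions and an $L^1$ monotonicity condition}
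\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua and Luo proved global well-posedness, under sign conditions, for mean field type FBSDEs with a scalar forward component whose drift, generator and terminal condition are affine in the state and see the law only through its mean. We add centered Lipschitz terms which are nonlinear in the state and depend on its whole law. Suppose that the diffusion coefficient is constant in the backward directions which these terms excite. Then existence and uniqueness persist if an explicit deterministic operator has spectral radius below one. If the radius exceeds one, uniqueness fails for some admissible interaction and diffusion coefficient. The theorem of Hua and Luo is the case in which no terms are added. We also treat systems of any dimension with a diagonal forward equation, in which the drift is nonincreasing in the backward variable and the other coefficients do not depend on it. For Lipschitz data, accretivity in $L^1$ of the generator and the terminal condition gives well-posedness on every horizon, without centering or smallness.
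\end{abstract}

\noindent\textbf{MSC-classification}: 60H10, 60H30, 49N80, 47H06.

\section{Introduction}

Equilibria of mean field games and optimizers of mean field control problems are described by forward-backward stochastic differential equations (FBSDEs) whose coefficients involve the law of the solution \cite{CD}. Lipschitz continuity gives unique solvability only on short horizons, even without interaction \cite{Ant}. On long horizons and with a degenerate diffusion, the main tool is the monotonicity condition of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}, which prescribes the sign of an $L^2$ inner product. Mean field versions are given in \cite{BYZ,ARY,TY,BHTY} and, more recently, in \cite{Mey,FG}. Other results use Lasry--Lions monotonicity \cite{CCD,JM}, anti-monotonicity \cite{MZ}, or conditions on the best response map \cite{GM}. Submodularity yields existence without uniqueness \cite{Dia}.

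Hua and Luo \cite{HL} took a different route, based on the decoupling fields of Ma, Wu, Zhang and Zhang \cite{MWZZ} and on \cite{HL0}. For a scalar $X$, an $n$-dimensional $Y$ and $\Theta=(X,Y)$, they treated the case $g=0$ of the system
\begin{equation}\label{main}
\left\{\begin{aligned}
X_t&=\eta+\int_0^t\big[b_1(s)X_s+b_2(s)Y_s+b_0(s,\E\Theta_s)+g^0(s,\Theta_s,\Law(\Theta_s))\big]ds+\int_0^t\sigma(s,\Theta_s,\E\Theta_s)dW_s,\\
Y_t&=h_1X_T+h_2(\E X_T)+\hat g(T,\Theta_T,\Law(\Theta_T))\\
&\quad+\int_t^T\big[f_1(s)X_s+f_2(s)Y_s+f_0(s,\E\Theta_s)+\hat g(s,\Theta_s,\Law(\Theta_s))\big]ds-\int_t^TZ_sdW_s,
\end{aligned}\right.
\end{equation}
where $g=(g^0,\hat g)$. Their main result \cite[Theorem 3.2]{HL} gives a unique solution for every $T$ and every Lipschitz $\sigma$, under componentwise sign conditions. A version with common noise is in \cite{HL2}. In both papers the drift and the generator are affine in the state, and the interaction passes through (conditional) expectations only.

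Our purpose is to determine how much nonlinearity and law dependence this theorem can bear. We take $g$ Lipschitz and centered, that is, $\E g(t,\xi,\Law(\xi))=0$ for all $\xi$. Antisymmetric pair forces are the basic example. We measure $g$ by a matrix $\ell$ of Lipschitz constants in $L^1(\Omega)$. From $\ell$ and the linear coefficients we build a positive integral operator, with spectral radius $\rho(\ell)$. We require $\sigma$ to be constant in those directions of $y$ which $g$ excites; this is no restriction when $\ell=0$. The results are as follows.
\begin{itemize}
\item Under the assumptions of \cite{HL}, system \eqref{main} is uniquely solvable if $\rho(\ell)<1$. If $\rho(\ell)>1$ and $\F_0$ is atomless, some admissible $g$ and $\sigma$ produce two solutions (Theorem \ref{thm:main}). The choice $g=0$, $\ell=0$ gives \cite[Theorem 3.2]{HL}. The case $\rho(\ell)=1$ is left open.
\item If $n=1$, $b_2\le 0$, $f_1,h_1\geq0$ and $\sigma$ does not depend on $y$, the criterion admits monotone Lipschitz pair interactions of any strength in the generator and the terminal condition (Corollary \ref{cor:pair}).
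\item Suppose that $X$ and $Y$ have the same dimension, the forward equation is diagonal, and $Y$ enters the coefficients only through a drift which is nonincreasing in it. Then the affine structure and the centering can both be dropped. It suffices that the Lipschitz generator and terminal condition be accretive in $L^1(\Omega)$ (Theorem \ref{thm:L1}). For a deterministic terminal function, accretivity is also necessary if uniqueness is to hold for all such drifts and generators.
\end{itemize}
The common noise theorem of \cite{HL2} is not a special case of these results.

Several ingredients are known. The Riccati transformation is that of \cite{Yong} and \cite[Section 4]{HL}, and the closed system for the means is used in \cite{HL,HL2}. That a scalar Lipschitz diffusion coefficient does not affect $L^1$ distances goes back to Yamada and Watanabe \cite{YW}. Contraction arguments for weakly coupled FBSDEs appear in \cite{Ant,PT}. An exact robustness test by the spectral radius of a positive majorant is familiar in $\ell^1$ control theory \cite{KP}. For accretive operators and their relation to $L^1$ contractions we refer to \cite{Bar,CT}. Guo and Jin \cite{GJ} use the related structure of $M$-matrices for the FBSDEs of certain market making games. To our knowledge, the two new points are that strong multiplicative noise makes the $L^1$ majorant asymptotically exact (Lemma \ref{lem:attain}), and the a priori estimate of Lemma \ref{lem:apriori}.

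Section 2 fixes the notation. Section 3 contains the solvability theorems, followed by examples which compare them with earlier work. In Section 4 we construct a Lipschitz decoupling field in the accretive case with deterministic coefficients.

\section{Notations}

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$ and an independent $\sigma$-field $\F_0$. Let $(\F_t)$ be the augmented filtration which they generate, and write $\E_t=\E[\,\cdot\,|\F_t]$. The field $\F_0$ may be trivial unless we ask it to be atomless.

For vectors, $|x|=\sum_k|x^k|$. Inequalities, positive parts and the function $\sgn$ act componentwise, with $\sgn 0=0$. We write $e_i$ for the unit vectors and $\one=(1,\dots,1)^\top$. For a function $u$ of time, $\|u\|_\infty=\max_j\sup_t|u^j(t)|$. For a random vector, $\|\xi\|=\E|\xi|$ and $\Law(\xi)$ is its law. The space $\mathcal P_1$ of laws with a first moment carries the Wasserstein distance $\cW_1$. We use the following spaces of processes:
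\begin{itemize}
\item $\mathbb S^2$, the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$;
\item $\mathbb H^2$, the predictable processes with $\E\int_0^T|Z_t|^2dt<\infty$;
\item $\mathbb L$, the Banach space of adapted processes for which $t\mapsto X_t$ is continuous in $L^1$, with norm $\sup_t\|X_t\|$. Modifications are identified, and we take progressively measurable versions.
\end{itemize}
A continuous process of class (D) belongs to $\mathbb L$. The difference of two objects $X,X'$ is written $\Delta X=X-X'$. Finally, $\nu(ds)=ds+\delta_T(ds)$ on $[0,T]$, and $C$ is a constant which may change from line to line.

\section{Solvability for nonlinear mean field type FBSDEs}

We index the components of $\Theta$ by $0,\dots,n$, so that $\Theta^0=X$. No continuity in time is asked of $g$. Its value at $T$ is the terminal nonlinearity: we assume that $g^0(T,\cdot)=0$ and that $\hat g(T,\cdot)$ involves only $X_T$ and its law. The initial value $\eta$ belongs to $L^2(\F_0)$. We first recall the assumptions of \cite{HL}.
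\begin{itemize}
\item[\textbf{(A1)}] The functions $b_1,b_2,f_1,f_2$ are deterministic, bounded and Borel, with values in $\R$, $\R^{1\times n}$, $\R^n$, $\R^{n\times n}$, and $h_1\in\R^n$. The fields $b_0,f_0,\sigma$ are progressively measurable and $h_2$ is $\F_T$-measurable. These four fields are uniformly Lipschitz in their Euclidean arguments, and
\[
\E\Big[\Big(\int_0^T\big(|b_0(t,0)|+|f_0(t,0)|\big)dt\Big)^2+\int_0^T|\sigma(t,0,0)|^2dt+|h_2(0)|^2\Big]<\infty .
\]
\end{itemize}
Put $\bar b(t,x,y)=b_1x+b_2y+\E b_0(t,x,y)$, $\bar f(t,x,y)=f_1x+f_2y+\E f_0(t,x,y)$ and $\bar h(x)=h_1x+\E h_2(x)$.
\begin{itemize}
\item[\textbf{(A2)}] There is $\kappa\in\{1,-1\}$ such that $\kappa f_1\ge0$, $\kappa h_1\ge0$, $\kappa b_2\le0$, and $f_2^{ij}\ge0$ for $i\ne j$.
\item[\textbf{(A3)}] There is $\bar\kappa\in\{1,-1\}$ such that $\bar\kappa\bar f$ and $\bar\kappa\bar h$ are nondecreasing in $x$, $\bar\kappa\bar b$ is nonincreasing in each $y^j$, and $\bar f^i$ is nondecreasing in $y^j$ for $i\neq j$.
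\end{itemize}
Condition (A3) serves only to solve the boundary value problem for the means,
\begin{equation}\label{mean}
\dot x_t=\bar b(t,x_t,y_t),\qquad -\dot y_t=\bar f(t,x_t,y_t),\qquad x_0=\E\eta,\qquad y_T=\bar h(x_T).
\end{equation}
In place of (A2) we use the following consequence of it.
\begin{itemize}
\item[\textbf{(C1)}] The Riccati equation $-\dot P=f_1+f_2P+b_1P+Pb_2P$, $P_T=h_1$, has a solution $P:[0,T]\to\R^n$.
\end{itemize}
Let the matrix $R(t,s)$ solve $\partial_tR(t,s)=-(f_2(t)+P_tb_2(t))R(t,s)$, $R(s,s)=I$, and set
\[
\alpha_t=\exp\int_0^t(b_1+b_2P)ds,\qquad r_0(t,s)=R(t,s)P_s,\qquad r_i(t,s)=R(t,s)e_i\quad(1\le i\le n).
\]
A \emph{size matrix} is a bounded Borel function $\ell=(\ell^{ij}(t))_{0\le i,j\le n}$ with nonnegative entries such that $\ell^{ij}(T)=0$ unless $i\geq1$ and $j=0$. Given $\ell$, we impose two conditions.
\begin{itemize}
\item[\textbf{(C2)}] The field $g$ is progressively measurable and $g(\cdot,0,\delta_0)$ is bounded. Writing $G_t(\xi)=g(t,\xi,\Law(\xi))$, we have for all $t$, $i$ and $\xi,\xi'\in L^1(\F_t;\R^{1+n})$:\\
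(i) $|g^i(t,\theta,\mu)-g^i(t,\theta',\mu')|\le\sum_j\ell^{ij}(t)|\Delta\theta^j|+C\,\cW_1(\mu,\mu')$, with an arbitrary constant $C$;\\
(ii) $\E G_t(\xi)=0$;\\
(iii) $\|G^i_t(\xi)-G^i_t(\xi')\|\le\sum_j\ell^{ij}(t)\|\Delta\xi^j\|$ whenever $\E\xi=\E\xi'$.
\item[\textbf{(C3)}] $\sigma(t,x,y+v,\bar\theta)=\sigma(t,x,y,\bar\theta)$ for all $v\in N_t$. Here $N_t$ is spanned by the vectors $r_i(t,s)$ for which $s\in[t,T]$ and the $i$-th row of $\ell(s)$ is nonzero.
\end{itemize}

\begin{remark}
Take any field which is Lipschitz in $(\theta,\mu)$ and bounded at $(0,\delta_0)$, and subtract its mean. If the field is deterministic, the result satisfies (C2) for some $\ell$. Condition (C3) holds if $\sigma$ does not depend on $y$, although it may then still depend on $\E Y$. It holds for every $\sigma$ if $\ell=0$.
\end{remark}

For a bounded Borel function $q:[0,T]\to\R^{1+n}$ define
\begin{equation}\label{green}
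\begin{aligned}
(\cG q)^0(t)&=\int_0^t\frac{\alpha_t}{\alpha_\tau}\Big[q^0(\tau)+\sum_{i=0}^n\int_{[\tau,T]}|b_2(\tau)r_i(\tau,s)|\,q^i(s)\nu(ds)\Big]d\tau,\\
(\cG q)^j(t)&=|P^j_t|\,(\cG q)^0(t)+\sum_{i=0}^n\int_{[t,T]}|r^j_i(t,s)|\,q^i(s)\nu(ds),\qquad 1\le j\le n,
\end{aligned}
\end{equation}
and let $\cK u=\cG(\ell u)$. The operator $\cK$ is positive, and it maps bounded sets to bounded equi-Lipschitz sets. It is therefore compact on $C([0,T];\R^{1+n})$, with spectral radius
\[
\rho(\ell)=\lim_{N\to\infty}\|\cK^N\one\|_\infty^{1/N}.
\]
This number depends only on $\ell$, $T$ and $b_1,b_2,f_1,f_2,h_1$. We can now state our main theorem. Solutions of \eqref{main} are understood in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$.

\begin{Theorem}\label{thm:main}
Assume (A1) and (C1), the latter being implied by (A2). Let $\ell$ be a size matrix.
\begin{itemize}
\item[(a)] If $\rho(\ell)<1$ and (C2), (C3) hold, then $(X,Y,Z)\mapsto(\E X,\E Y)$ is a bijection from the solutions of \eqref{main} onto the solutions of \eqref{mean}. In particular, under (A3) system \eqref{main} has exactly one solution.
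\item[(b)] Let $\rho(\ell)>1$ and let $\F_0$ be atomless. Take $\eta,b_0,f_0,h_2$ equal to zero, so that \eqref{mean} has only the zero solution and (A3) reduces to (A2). Then there are $g$ satisfying (C2) and $\lambda>0$ such that \eqref{main} with $\sigma=(\lambda x,0,\dots,0)$ has at least two solutions.
\end{itemize}
\end{Theorem}

The proof estimates differences of solutions in $L^1$, where the noise makes no contribution. We prepare it with five lemmas.

\begin{lemma}\label{lem:ode}
Under (A1), condition (A2) implies (C1), and (A3) implies that \eqref{mean} has exactly one solution.
\end{lemma}
\begin{proof}
Replacing $y$ by $-y$ if necessary, assume $\bar\kappa=1$. Solve the two differential equations in \eqref{mean} backwards from $(z,\bar h(z))$. For $z>z'$, the difference $w$ of the two solutions satisfies $-\dot w=A(t)w$ and $w_T\ge0$, where $A$ is a bounded matrix of difference quotients with nonnegative off-diagonal entries. Hence $w\ge0$ and $-\dot w^0\ge-Cw^0$, which gives $w^0_t\ge e^{-CT}(z-z')$. The continuous map $z\mapsto x_0$ is thus a bijection of $\R$. Under (A2), apply the same argument with $b_0,f_0,h_2$ equal to zero, $z=1$ and $z'=0$. It gives a solution $(x,y)$ of the linear system with $x>0$, and $P=y/x$ satisfies (C1).
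\end{proof}

\begin{lemma}\label{lem:tanaka}
Let $S$ be a real It\^o process with $dS=D\,dt+\Sigma\,dW$ and $S_0\in L^1$. Assume that $|\Sigma|\le C|S|$ and $|D|\le C|S|+\bar D$, where $\bar D\geq0$ is progressively measurable and $\E\int_0^T\bar D\,dt<\infty$. Then $S$ is of class (D), $\int\Sigma\,dW$ is a martingale, and
\[
\|S_t\|=\|S_0\|+\E\int_0^t\sgn(S_s)D_s\,ds .
\]
\end{lemma}
\begin{proof}
Write $\Sigma=\beta S$ and $D=cS+D'$ with $\beta,c$ bounded and $|D'|\le\bar D$. Let $\cE$ be the stochastic exponential of $\int\beta\,dW$. Variation of constants gives
\[
|S_t|\le e^{CT}\cE_t\Big(|S_0|+\int_0^t\cE_s^{-1}\bar D_sds\Big).
\]
The right side is a nonnegative integrable submartingale. So $S$ is of class (D) and $\E\int_0^T|D|dt<\infty$. In It\^o's formula for $(S^2+\varepsilon)^{1/2}$ the second order term is at most $C\sqrt\varepsilon$. Letting $\varepsilon\to0$ we get $d|S|=\sgn(S)dS$. The local martingale parts of $S$ and $|S|$ are of class (D), hence they are martingales.
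\end{proof}

Assume (A1), (C1), and fix a solution $\bar\theta=(\bar x,\bar y)$ of \eqref{mean}. An \emph{input} is a progressively measurable $\R^{1+n}$-valued process $\gamma$ with $\sup_t\|\gamma_t\|<\infty$ and $\gamma^0_T=0$. Given an input, define continuous processes $\varphi$ and $X$ by
\begin{equation}\label{lin}
\begin{aligned}
\varphi_t&=\E_t\Big[R(t,T)h_2(\bar x_T)+\int_t^TR(t,s)(f_0+P_sb_0)(s,\bar\theta_s)ds+\sum_{i=0}^n\int_{[t,T]}r_i(t,s)\gamma^i_s\,\nu(ds)\Big],\\
dX_t&=\big[(b_1+b_2P_t)X_t+b_2\varphi_t+b_0(t,\bar\theta_t)+\gamma^0_t\big]dt+\sigma(t,X_t,P_tX_t+\varphi_t,\bar\theta_t)dW_t,\qquad X_0=\eta,
\end{aligned}
\end{equation}
and put $\Theta[\gamma]=(X,PX+\varphi)$. To see what this is, replace $g$ by $\gamma$ and $\E\Theta$ by $\bar\theta$ in \eqref{main}. The substitution $\varphi=Y-PX$ turns the backward equation into
\[
-d\varphi=\big[(f_2+Pb_2)\varphi+f_0+\hat\gamma+P(b_0+\gamma^0)\big]dt-(Z-P\sigma)dW,\qquad\varphi_T=h_2(\bar x_T)+\hat\gamma_T .
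\]
Thus, if $\E\int|\gamma|^2d\nu<\infty$, then $\Theta[\gamma]$, with $Z$ given by martingale representation, is the unique solution of the modified system in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. We call two inputs \emph{compatible} if $\Delta\gamma^i_s=0$ a.s.\ whenever the $i$-th row of $\ell(s)$ vanishes.

\begin{lemma}\label{lem:major}
Assume also (C3). Let $\gamma,\gamma'$ be compatible inputs and $\Delta\Theta=\Theta[\gamma]-\Theta[\gamma']$. Then $\Delta\Theta$ is of class (D), and the stochastic integral in $\Delta X$ is a martingale. For $t_0\in[0,T]$ and $A\in\F_{t_0}$, put $q^i(s)=1_{\{s\ge t_0\}}\|1_A\Delta\gamma^i_s\|$. Then
\begin{equation}\label{major}
\|1_A\Delta\Theta^j_t\|\le(\cG q)^j(t)+C\|1_A\Delta X_{t_0}\|,\qquad t\in[t_0,T],\quad 0\le j\le n,
\end{equation}
where $C$ depends only on $\alpha$ and $P$.
\end{lemma}
\begin{proof}
By \eqref{lin}, $\Delta\varphi$ is of class (D), and compatibility gives $\Delta\varphi_t\in N_t$. By (C3) the two diffusion coefficients differ by at most $C|\Delta X_t|$. So Lemma \ref{lem:tanaka} applies to $\Delta X$, and to $1_A\Delta X$ on $[t_0,T]$. It yields, for a.e.\ $t\geq t_0$,
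\[
\frac d{dt}\|1_A\Delta X_t\|\le(b_1+b_2P_t)\|1_A\Delta X_t\|+\|1_Ab_2\Delta\varphi_t\|+q^0(t).
\]
For any row vector $p$, formula \eqref{lin} gives $\|1_Ap\,\Delta\varphi_t\|\le\sum_i\int_{[t,T]}|p\,r_i(t,s)|q^i(s)\nu(ds)$. Taking $p=b_2(t)$ and integrating proves \eqref{major} for $j=0$. For $j\geq1$ take $p=e_j^\top$ and use $\Delta Y=P\Delta X+\Delta\varphi$.
\end{proof}

The next lemma shows that nothing is lost in \eqref{major}. We place different inputs on disjoint events. Strong noise then concentrates the effect of earlier inputs on events of small probability, so that later inputs cannot cancel it.

\begin{lemma}\label{lem:attain}
Let $\F_0$ be atomless, and let $\eta,b_0,f_0,h_2,\bar\theta$ vanish. Let $q\ge0$ be bounded and Borel with $q^0(T)=0$, and let $\varepsilon>0$. There are $\lambda>0$ and bounded processes $w^0,\dots,w^n$, piecewise constant in time and $\F_0$-measurable, with $\E w^i_t=0$ and $\|w^i_t\|=1$, such that for $\gamma^i=q^iw^i$ and $\sigma=(\lambda x,0,\dots,0)$,
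\[
\|\Theta[\gamma]^j_t\|\ge(\cG q)^j(t)-\varepsilon\qquad\text{for all $t$ and $j$.}
\]
\end{lemma}
\begin{proof}
In this proof $C$ does not depend on $N$, $\lambda$ or $t$.

\textbf{Step 1:} Partition $[0,T]$ into intervals $I_1,\dots,I_N$ of length $T/N$. Choose simple $\F_0$-measurable variables $w_{ik}$, $0\le i\le n$, $1\le k\le N$, with mean zero, norm one and pairwise disjoint supports. Set $w^i_t=w_{ik}$ on $I_k$. Then
\[
\varphi_t=\sum_{i,k}w_{ik}\int_{I_k\cap[t,T]}r_i(t,s)q^i(s)\nu(ds).
\]
The oscillation of $r_i(t,\cdot)$ on $I_k$ is at most $C/N$. Since the supports are disjoint, for every row vector $p$,
\begin{equation}\label{disj}
\|p\,\varphi_t\|\ge\sum_i\int_{[t,T]}|p\,r_i(t,s)|q^i(s)\nu(ds)-C|p|/N .
\end{equation}
Let $D_t=b_2(t)\varphi_t+\gamma^0_t$, so that $\|D_t\|\le C$. For $t\in I_k$, the only term of $\varphi_t$ whose support meets that of $\gamma^0_t$ is the one containing $w_{0k}$. Its norm is at most $C/N$, because $q^0(T)=0$. Hence $\|D_\tau\|$ is at least the bracket in \eqref{green} minus $C/N$. Note that $\varphi$ and $D$ are bounded, have finitely many possible paths, and do not depend on $\lambda$.

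\textbf{Step 2:} With $\cE_t=\exp(\lambda W^1_t-\lambda^2t/2)$ we have
\[
X_t=\int_0^t\frac{\alpha_t\cE_t}{\alpha_\tau\cE_\tau}D_\tau\,d\tau .
\]
Approximating the sign of each path of $D$, choose an $\F_0$-measurable random function $\chi:\R\to[-1,1]$, with a deterministic Lipschitz constant $L_N$, such that $\E\int_0^T(|D_\tau|-\chi(\tau)D_\tau)d\tau\le1/N$. Under the density $\cE_t/\cE_\tau$, the process $W^1$ has drift $\lambda$ on $[\tau,t]$. Therefore
\[
\E_0\Big[\frac{\cE_t}{\cE_\tau}\,\chi\big(t-W^1_t/\lambda\big)\Big]=\E_0\big[\chi\big(\tau-W^1_t/\lambda\big)\big],
\]
and the right side is within $L_N\sqrt T/\lambda$ of $\chi(\tau)$. It follows that
\begin{equation}\label{lowX}
\|X_t\|\ge\E\big[\chi(t-W^1_t/\lambda)X_t\big]\ge(\cG q)^0(t)-C/N-CL_N/\lambda .
\end{equation}

\textbf{Step 3:} Let $\beta>0$. For $t\le\beta$ we have $\|X_t\|\le C\beta$. For $t>\beta$, the variable $X_t$ is within $C\beta$ in $L^1$ of $\zeta=X_{t-\beta}\,\alpha_t\cE_t/(\alpha_{t-\beta}\cE_{t-\beta})$, and $\E|\zeta|^{1/2}\le Ce^{-\lambda^2\beta/8}$ by independence. As $\beta$ is arbitrary, $\sup_t\E\min(|X_t|,1)\to0$ when $\lambda\to\infty$. Now
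\[
|Y^j_t|\ge|P^j_tX_t|+|\varphi^j_t|-2\min\big(|P^j_tX_t|,|\varphi^j_t|\big).
\]
For fixed $N$ the process $\varphi$ is bounded, so the expectation of the last term tends to zero uniformly in $t$. We conclude from \eqref{disj} and \eqref{lowX}, taking first $N$ and then $\lambda$ large.
\end{proof}

\begin{lemma}\label{lem:sub}
If $\rho=\rho(\ell)>1$, there are $\varepsilon>0$ and a continuous $u\ge0$, $u\neq0$, with $u\le(\cK u-\varepsilon\one)^+$.
\end{lemma}
\begin{proof}
Since $\cK$ is compact and positive with $\rho>0$, the Krein--Rutman theorem gives $v\ge0$ with $\|v\|_\infty=1$ and $\cK v=\rho v$. Choose $c\in(1/\rho,1)$ such that $I-c\cK$ is invertible, and $\varepsilon>0$ such that $\varepsilon$ times the norm of the inverse is less than $1/2$. On the set $\{u\ge0,\ \|u\|_\infty\le1\}$ define
\[
\Phi(u)=(c\cK u-\varepsilon\one)^++(1-\|u\|_\infty)v .
\]
By Schauder's theorem, some $u$ in this set satisfies $u=\Phi(u)/\max(1,\|\Phi(u)\|_\infty)$.

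Suppose that $\|u\|_\infty<1$. Then $u=\Phi(u)\geq(1-\|u\|_\infty)v$, so $\|u\|_\infty\ge1/2$. The function $u_1=u+(1-\|u\|_\infty)v/(c\rho-1)$ satisfies $u_1\ge u$ and
\[
(I-c\cK)u_1=(c\cK u-\varepsilon\one)^+-c\cK u .
\]
The right side has norm at most $\varepsilon$, so $\|u_1\|_\infty<1/2$, a contradiction. Hence $\|u\|_\infty=1$ and $u\le\Phi(u)\le(\cK u-\varepsilon\one)^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By (C2)(ii), the mean of any solution of \eqref{main} solves \eqref{mean}. Fix a solution $\bar\theta$ of \eqref{mean}. We show that exactly one solution of \eqref{main} has mean $\bar\theta$. The last assertion then follows from Lemma \ref{lem:ode}.

\textbf{Step 1:} On the closed set $\mathbb L_0=\{\Theta\in\mathbb L:\E\Theta=\bar\theta\}$ define $\Psi(\Theta)=\Theta[G(\Theta)]$, where $G(\Theta)_t=G_t(\Theta_t)$. By (C2)(iii), all inputs $G(\Theta)$ with $\Theta\in\mathbb L_0$ are compatible. One of them, $G(\bar\theta)$, is bounded, so $\Psi(\bar\theta)\in\mathbb S^2$. By Lemma \ref{lem:major}, $\Psi(\Theta)$ belongs to $\mathbb L$ and the stochastic integral in its forward component is a martingale. Take expectations in \eqref{lin} and use $\E G=0$. The resulting equations for $(\E X,\E\varphi)$ have a unique solution, and $(\bar x,\bar y-P\bar x)$ solves them. Hence $\Psi$ maps $\mathbb L_0$ into itself.

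Let $\Theta,\Theta'\in\mathbb L_0$ and $u^j(t)=\|\Delta\Theta^j_t\|$. By (C2)(iii), \eqref{major} with $t_0=0$ and $A=\Omega$, and induction,
\[
\|\Psi^N(\Theta)^j_t-\Psi^N(\Theta')^j_t\|\le(\cK^Nu)^j(t)\le\|u\|_\infty\|\cK^N\one\|_\infty .
\]
So a power of $\Psi$ is a contraction, and $\Psi$ has a unique fixed point $\Theta$. Every solution of \eqref{main} with mean $\bar\theta$ is a fixed point, which proves uniqueness.

\textbf{Step 2:} It remains to prove that $\Theta\in\mathbb S^2$. The input $\gamma'_t=g(t,0,\Law(\Theta_t))$ is bounded, and it is compatible with $\gamma=G(\Theta)$ by (C2)(i). Let $\Theta'=\Theta[\gamma']$ and $M=\sup_t|\Theta'_t|\in L^2$. Again by (C2)(i), $|\Delta\gamma^i_t|\le\sum_j\ell^{ij}(t)|\Delta\Theta^j_t|+CM$. For $A\in\F_{t_0}$, the bounded function $u^j(t)=1_{\{t\ge t_0\}}\|1_A\Delta\Theta^j_t\|$ therefore satisfies
\[
u\le\cK u+C\big(\|1_A\Delta X_{t_0}\|+\|1_AM\|\big)\one .
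\]
Iterate this inequality, use $\sum_N\|\cK^N\one\|_\infty<\infty$, and evaluate at $t_0$. Since $A$ and $t_0$ are arbitrary and the processes are continuous, we obtain
\[
|Y_t|\le C\big(|X_t|+\E_tM\big)\qquad\text{for all }t,\text{ a.s.}
\]
The drift and the diffusion coefficient of $X$ are thus bounded by $C(1+|X_t|+\E_tM)$ plus $|b_0(t,0)|$ and $|\sigma(t,0,0)|$ respectively. Localization, Doob's inequality and Gronwall's lemma give $X\in\mathbb S^2$, and then $Y\in\mathbb S^2$. So $G(\Theta)$ is square integrable, and $\Theta$ solves \eqref{main} with some $Z\in\mathbb H^2$.

(b) Take $u$ and $\varepsilon$ from Lemma \ref{lem:sub}, and apply Lemma \ref{lem:attain} to $q=\ell u$. The resulting process $\Theta=\Theta[\gamma]\in\mathbb S^2$ satisfies $\|\Theta^j_t\|\ge((\cK u)^j(t)-\varepsilon)^+\ge u^j(t)$. In particular $\Theta\ne0$. Define
\begin{equation}\label{badg}
g^i(t,\theta,\mu)=w^i_t\sum_{j=0}^n\ell^{ij}(t)\min\Big(\int|z^j|\,\mu(dz),\ u^j(t)\Big).
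\end{equation}
Since $w^i_t$ is bounded, centered and of norm one, (C2) holds. Moreover $G(\Theta)=\gamma$ and $G(0)=0$. Hence $\Theta$ and $0$ both give solutions of \eqref{main}.
\end{proof}

\begin{remark}
Since $\rho(c\ell)=c\rho(\ell)$, the theorem identifies $1/\rho(\ell)$ as the critical strength of interactions of shape $\ell$. Part (b) uses a random $g$ and a large $\lambda$. The threshold is thus optimal among criteria which, like those of \cite{HL}, allow random data and do not involve the Lipschitz constant of $\sigma$. It need not be optimal for a fixed $\sigma$.
\end{remark}

The condition $\rho(\ell)<1$ does not force the nonlinearity to be small, because part of it can be moved into the linear coefficients.

\begin{corollary}\label{cor:pair}
Let $n=1$. Assume (A1), (A2) with $\kappa=1$, and (A3), and let $\sigma$ be independent of $y$. Let $\psi(t,x,x')$ be a deterministic Borel function which is antisymmetric in $(x,x')$, and nondecreasing and $L$-Lipschitz in $x$. Then, for all $L$ and $T$, system \eqref{main} with
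\[
g^0=0,\qquad g^1(t,x,y,\mu)=\int\psi(t,x,x')\,\mu(dx',dy')
\]
has a unique solution.
\end{corollary}
\begin{proof}
Fix $t$ and write $F(\xi)=\tilde\E\psi(t,\xi,\tilde\xi)$, where tildes denote independent copies. Given $\xi,\xi'$, let $p(\omega,\tilde\omega)\in[0,L]$ be the average of the difference quotients of $\psi(t,\cdot,\tilde\xi)$ and $\psi(t,\cdot,\tilde\xi')$ between $\xi$ and $\xi'$, with $p=0$ where $\xi=\xi'$. Put $\tilde p(\omega,\tilde\omega)=p(\tilde\omega,\omega)$. Antisymmetry gives $\E F(\xi)=0$ and $\Delta F=\tilde\E[p\Delta\xi-\tilde p\Delta\tilde\xi]$. Therefore
\begin{equation}\label{pair}
\|L\Delta\xi-\Delta F\|\le\E\tilde\E\big[(L-p)|\Delta\xi|+\tilde p\,|\Delta\tilde\xi|\big]=L\|\Delta\xi\| .
\end{equation}
Now replace $f_1,h_1,f_0,h_2,\psi$ by $f_1+L$, $h_1+L$, $f_0-L\bar x$, $h_2-L\bar x$ and $\psi-L(x-x')$. This changes neither \eqref{main} nor \eqref{mean}. The new data satisfy (A1)--(A3) and (C3). By \eqref{pair} they satisfy (C2), with $\ell^{10}=L$ and all other entries zero. Let $P,\alpha,r_1,\cK$ refer to the new data.

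Let $(x,y)$, with $x>0$ and $x_0=1$, solve the linear system with the original coefficients, as in the proof of Lemma \ref{lem:ode}. It solves the new linear system with the input $\gamma^1=-Lx$. Hence $y_t-P_tx_t=-L\int_{[t,T]}r_1(t,s)x_s\nu(ds)$. Since $n=1$, we have $r_1>0$ and $|b_2r_1|=-b_2r_1$. The forward equation then reads $x=\alpha+(\cK u)^0$, for any $u$ with $u^0=x$. Thus $(\cK u)^0\le cx$ for some $c<1$. As $\cK u$ depends only on $u^0$, we get $\|\cK^N\one\|_\infty\le Cc^{N-1}$. So $\rho(\ell)<1$ and Theorem \ref{thm:main}(a) applies.
\end{proof}

\subsection{Extension to nonlinear drifts and several forward components}

We now drop the affine structure and the centering. Let $X$ and $Y$ take values in $\R^m$, and consider
\begin{equation}\label{nl}
\left\{\begin{aligned}
X^k_t&=\eta^k+\int_0^tb^k(s,X^k_s,Y^k_s)ds+\int_0^t\sigma^k(s,X^k_s)dW_s,\qquad1\le k\le m,\\
Y_t&=\E_t\Big[H(X_T)+\int_t^TF_s(X_s)ds\Big].
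\end{aligned}\right.
\end{equation}
Here $F_t$ maps $L^1(\F_t;\R^m)$ into itself, and $H$ maps $L^1(\F_T;\R^m)$ into itself. The model case is $F_t(\xi)=f(t,\xi,\Law(\xi))$. A solution is a pair of continuous processes in $\mathbb L$, and $Z$ is recovered by martingale representation. We call a map $F$ \emph{sign-monotone} if
\begin{equation}\label{sm}
\E\big[\sgn(\xi-\xi')\cdot(F(\xi)-F(\xi'))\big]\ge0\qquad\text{for all }\xi,\xi' .
\end{equation}
This is displacement monotonicity with the increment replaced by its sign. For Lipschitz maps it amounts to accretivity in $L^1$. Let $K>0$.
\begin{itemize}
\item[\textbf{(B1)}] The fields $b^k,\sigma^k$ are progressively measurable and uniformly Lipschitz. Each $b^k$ is $K$-Lipschitz in $x$ and nonincreasing in $y$, and $\E[(\int_0^T|b^k(t,0,0)|dt)^2+\int_0^T|\sigma^k(t,0)|^2dt]<\infty$.
\item[\textbf{(B2)}] The maps $F_t$ and $H$ are $K$-Lipschitz in $L^1$ and sign-monotone. The process $F_t(X_t)$ has a progressively measurable version for each $X\in\mathbb L$, and $\int_0^T\|F_t(0)\|dt<\infty$.
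\end{itemize}
Put $\Lambda_t=(K+1)e^{K(T-t)}-1$.

\begin{Theorem}\label{thm:L1}
\begin{itemize}
\item[(a)] Under (B1) and (B2), system \eqref{nl} has a unique solution for every $T$ and every $\eta\in L^1(\F_0;\R^m)$. Solutions with different initial values satisfy $\|\Delta Y_t\|\le2\Lambda_t\|\Delta X_t\|$ for all $t$.
\item[(b)] Let $\F_0$ be atomless, and let $H(\xi)=h(\xi,\Law(\xi))$ with $h$ deterministic and Lipschitz on $\R^m\times\mathcal P_1$. If $H$ is not sign-monotone, there are $b,\sigma,F$ satisfying their parts of (B1) and (B2) for some $K$, and a bounded $\eta$, for which \eqref{nl} has two solutions.
\end{itemize}
\end{Theorem}

\begin{lemma}\label{lem:equiv}
For a $K$-Lipschitz map $F$ of $L^1(\F_t;\R^m)$ into itself, the following are equivalent:\\
(i) $F$ is sign-monotone;\\
(ii) inequality \eqref{sm} holds for simple $\xi,\xi'$ such that no component of $\Delta\xi$ vanishes anywhere;\\
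(iii) $\|K\Delta\xi-\Delta F\|\le K\|\Delta\xi\|$ for all $\xi,\xi'$.
\end{lemma}
\begin{proof}
Clearly (i) implies (ii), and pairing $K\Delta\xi-\Delta F$ with $\sgn\Delta\xi$ shows that (iii) implies (i). Assume (ii). By density it suffices to prove (iii) for simple $\xi,\xi'$. Choose a $\{-1,1\}^m$-valued $v$ with $\|K\Delta\xi-\Delta F\|=\E[v\cdot(K\Delta\xi-\Delta F)]$, and a finite partition on whose cells $\xi,\xi',v$ are constant. Pass from $\xi'$ to $\xi$ by changing one coordinate on one cell at a time. The norms of the steps add up to $\|\Delta\xi\|$. It is therefore enough to show that
\[
\E\big[v\cdot\big(K\Delta\zeta-F(\zeta)+F(\zeta')\big)\big]\le K\|\Delta\zeta\|
\]
for a single step $\Delta\zeta=z1_Ae_k$ with $z\ne0$. If $v^k=-\sgn z$ on $A$, the left side is nonpositive by the Lipschitz bound. If $v^k=\sgn z$ on $A$, then $\sgn(\Delta\zeta+\varepsilon v)=v$ for $\varepsilon>0$. Applying (ii) to $\zeta+\varepsilon v$ and $\zeta'$ and letting $\varepsilon\to0$ gives $\E[v\cdot(F(\zeta)-F(\zeta'))]\ge0$, as required.
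\end{proof}

By the system with \emph{source} $(\zeta,\phi)$ we mean \eqref{nl} with $H+\zeta$ and $F_t+\phi_t$ in place of $H$ and $F_t$. Here $\zeta\in L^1(\F_T)$, and $\phi$ is progressively measurable and integrable on $[0,T]\times\Omega$.

\begin{lemma}\label{lem:apriori}
Assume (B1) and (B2). Consider two solutions, with sources $(\zeta,\phi)$ and $(\zeta',\phi')$, and put $\varepsilon=\|\Delta\zeta\|+\int_0^T\|\Delta\phi_t\|dt$. Then
\[
\|\Delta Y_t\|\le2\Lambda_t\|\Delta X_t\|+\varepsilon,\qquad\sup_t\big(\|\Delta X_t\|+\|\Delta Y_t\|\big)\le C_0\big(\|\Delta\eta\|+\varepsilon\big),
\]
where $C_0$ depends only on $K$, $T$ and the Lipschitz constant of the $b^k$.
\end{lemma}
\begin{proof}
Let $V=\Lambda\Delta X-\Delta Y$, $\varsigma=\sgn\Delta X$ and $v=\sgn V$. Lemma \ref{lem:tanaka}, applied to each component, gives
\[
\Lambda_T\|\Delta X_T\|-\Lambda_t\|\Delta X_t\|=\E\int_t^T\varsigma\cdot(\dot\Lambda\Delta X+\Lambda\Delta b)\,ds .
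\]
The process $V$ is of class (D) and has an integrable drift. By Tanaka's formula and localization,
\[
\|V_T\|-\|V_t\|\ge\E\int_t^Tv\cdot(\dot\Lambda\Delta X+\Lambda\Delta b+\Delta F+\Delta\phi)\,ds .
\]
Hence $J_t=\|V_t\|-\Lambda_t\|\Delta X_t\|$ satisfies
\[
J_t\le J_T+\E\int_t^T\big[(\varsigma-v)\cdot(\dot\Lambda\Delta X+\Lambda\Delta b)-v\cdot\Delta F+|\Delta\phi|\big]ds .
\]
For each $k$ we have $(\varsigma^k-v^k)\Delta X^k\ge0$ and $(v^k-\varsigma^k)V^k\ge0$. Since $\Delta Y=\Lambda\Delta X-V$, also $(\varsigma^k-v^k)\Delta Y^k\ge0$. By (B1), $\Delta b^k=p^k\Delta X^k-q^k\Delta Y^k$ with $|p^k|\le K$ and $q^k\ge0$. Using $\dot\Lambda+K\Lambda=-K$, we find
\[
(\varsigma-v)\cdot(\dot\Lambda\Delta X+\Lambda\Delta b)-v\cdot\Delta F\le v\cdot(K\Delta X-\Delta F)-K|\Delta X| .
\]
The right side has nonpositive expectation by Lemma \ref{lem:equiv}. The same lemma and $\Lambda_T=K$ give $J_T\le\|\Delta\zeta\|$. Thus $J_t\le\varepsilon$, which implies the first inequality. The second follows from the first, Lemma \ref{lem:tanaka} and Gronwall's lemma.
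\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L1}]
(a) Lemma \ref{lem:apriori} gives uniqueness and the estimate. For existence we use the continuation method of \cite{HP,PW}. For $\beta\in[0,1]$ the pair $(\beta F,\beta H)$ satisfies (B2) with the same $K$. We claim that the corresponding system is solvable for every source.

For $\beta=0$, the process $Y$ is explicit and $X$ solves a Lipschitz SDE. It belongs to $\mathbb L$ by Lemma \ref{lem:tanaka}, applied to its difference with the $\mathbb S^2$ solution of the forward equation for $\eta=0$ and $Y=0$. Suppose that the claim holds for $\beta$. Given $X\in\mathbb L$ and $\tau>0$, solve the $\beta$-system with source $(\zeta+\tau H(X_T),\phi+\tau F(X))$ and keep its forward component. By Lemma \ref{lem:apriori}, this map is a contraction of $\mathbb L$ when $\tau C_0K(1+T)<1$. Its fixed point solves the $(\beta+\tau)$-system with source $(\zeta,\phi)$. The bound on $\tau$ does not depend on $\beta$, so finitely many steps reach $\beta=1$.

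(b) By Lemma \ref{lem:equiv}, there are $\varepsilon>0$ and simple $\xi,\xi'$ such that $\varsigma=\sgn\Delta\xi$ has no zero component and $\E[\varsigma\cdot\Delta H]=-\varepsilon\|\Delta\xi\|$. These properties depend only on the joint law, so we may take $\xi,\xi'$ to be $\F_0$-measurable. Let
\[
w=\frac{(\lambda+\varepsilon)\Delta\xi+\Delta H}{\|\Delta\xi\|},\qquad Q\zeta=\lambda\zeta-\E[\varsigma\cdot\zeta]\,w .
\]
Since $\Delta H$ is simple, for large $\lambda$ we have $\sgn w=\varsigma$, and hence $\|w\|=\lambda$. The bounded linear map $Q$ is then sign-monotone, and $Q\Delta\xi+\Delta H=-\varepsilon\Delta\xi$. Take
\[
\sigma=0,\qquad b^k(t,x,y)=-\frac{2y}{\varepsilon T}\,1_{\{t\le T/2\}},\qquad F_t=\frac2T\,1_{\{t>T/2\}}\,Q .
\]
For each $\zeta\in L^1(\F_0)$ there is a solution with $X=\zeta$ on $[T/2,T]$ and $X_0=\zeta+\varepsilon^{-1}(H(\zeta)+Q\zeta)$. This initial value is the same for $\zeta=\xi$ and $\zeta=\xi'$.
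\end{proof}

\begin{remark}
A term $f_2(t)Y_t$, with $f_2$ scalar, bounded and deterministic, may be added to the generator: multiplying $Y_t$ by $\exp\int_0^tf_2\,ds$ removes it. Common noise is covered as well. For a deterministic Lipschitz $f$, condition \eqref{sm} for $f(t,\xi,\Law(\xi))$ is an inequality for all couplings of two laws. Applying it to conditional couplings shows that (B2) persists when $\Law(\xi)$ is replaced by the conditional law of $\xi$ given the past of some components of $W$.
\end{remark}

\subsection{Comparison with earlier results}

The first example gives data to which our theorems apply and the usual monotonicity conditions do not. The other two concern the features of \cite{HL} which Theorem \ref{thm:L1} excludes, namely several backward components for one forward component, and a diffusion coefficient depending on $Y$. We take $\F_0$ atomless.

\medskip\noindent\textbf{Example 1.} Let $m=1$, let $\phi$ be nondecreasing and Lipschitz, and let $\vartheta$ be any $1$-Lipschitz function. The map
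\[
H(\xi)=\phi(\xi)+\vartheta(\E\phi(\xi))
\]
is sign-monotone, because $\E[\sgn(\Delta\xi)\Delta\phi]=\|\Delta\phi\|\ge|\Delta\vartheta|$. Theorem \ref{thm:L1} admits such maps as generator and terminal condition, with any $b,\sigma$ satisfying (B1). For $\vartheta(z)=-z$ we obtain the pair interaction $\psi(x,x')=\phi(x)-\phi(x')$, which Corollary \ref{cor:pair} also covers.

Take $\phi(x)=x^+$ and $\vartheta(z)=-z$. This map is not of the form allowed in \cite{HL,HL2}. On two equally likely events, the pair $\xi=(1,0)$, $\xi'=(0,-2)$ gives $\E[\Delta\xi\,\Delta H]=-1/4$. The pair $\xi=(1,0)$, $\xi'=(0,0)$ gives $1/4$. So neither $H$ nor $-H$ is monotone in $L^2$, and displacement monotonicity fails. The associated cost $c(x,\mu)=\frac12(x^+)^2-x\int z^+\mu(dz)$ is not Lasry--Lions monotone either, since $\int(c(\cdot,\delta_1)-c(\cdot,\delta_0))\,d(\delta_1-\delta_0)=-1$.

\medskip\noindent\textbf{Example 2.} In \eqref{main} let $n=2$, $T=2$, $h_1=(1,1)^\top$, and let $b_1,f_1,f_2$ vanish. For $\beta>0$, let $b_2=(0,-\beta)$ on $[0,1)$ and $b_2=(-\beta,0)$ on $[1,2]$. Then (A2) holds. Let $\ell^{10}(T)=\ell^{20}(T)=1$, and let all other values of $\ell$ be zero. With $B_t=-\int_t^Tb_2\,ds$ and $\Xi=1+B^1+B^2$, differentiation shows that
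\[
P=\frac{h_1}\Xi,\qquad\alpha=\frac\Xi{\Xi_0},\qquad R(t,T)=I-\frac{h_1B_t}{\Xi_t},\qquad b_2(t)r_i(t,T)=\Xi_t\,\frac d{dt}\frac{B^i_t}{\Xi_t}\quad(i=1,2).
\]
Since $\cK u$ depends only on $u^0(T)$,
\[
\rho(\ell)=\sum_{i=1}^2\int_0^2\Big|\frac d{dt}\frac{B^i_t}{\Xi_t}\Big|dt=\Big(\frac{2\beta}{1+\beta}-\frac\beta{1+2\beta}\Big)+\frac\beta{1+2\beta}=\frac{2\beta}{1+\beta}.
\]
The threshold is $\beta=1$. For $\beta>1$, the interaction \eqref{badg} gives two solutions. It is $1$-Lipschitz in $L^1$, so both components of the terminal condition are sign-monotone functions of $X_T$. Componentwise sign-monotonicity is therefore not sufficient when $n=2$.

\medskip\noindent\textbf{Example 3.} We show that (C3) cannot be removed from Theorem \ref{thm:main}(a). Let $n=d=1$, and let all the coefficients $b_i,f_i,h_i$ vanish. In Corollary \ref{cor:pair} take $\psi=0$ for $t<T$ and $\psi(T,x,x')=x-x'-\sin(x-x')$. When $X_T$ has a symmetric law, the terminal condition is $Y_T=X_T-\E[\cos X_T]\sin X_T$. Let $\eta=\pm\pi/4$ with equal probabilities.

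Choose an even Lipschitz function $a$ with $a(\pi/4)>0$ which vanishes unless $\pi/6<|x|<\pi/3$. Let $dX=a(X)dW$, $X_0=\eta$. Then $X$ is a martingale with symmetric law, it keeps its sign, and $\pi/6\le|X|\le\pi/3$. By strict concavity, $c'=\E\cos X_T$ satisfies $0<c'<c$, where $c=\cos(\pi/4)$. Put $Y_t=X_t-c'\,\E_t\sin X_T$. On $\{\eta>0\}$, Jensen's inequality gives
\[
Y_t-X_t+c\sin X_t\ge(c-c')\sin X_t\ge(c-c')/2 .
\]
On $\{\eta<0\}$ the same quantity is at most $-(c-c')/2$. For the bounded Lipschitz coefficient
\[
\sigma(x,y)=a(x)\min\Big(1,\ \frac{2|y-x+c\sin x|}{c-c'}\Big),
\]
both $(X,Y)$ and the constant pair $(\eta,\eta-c\sin\eta)$ solve \eqref{main}. After the rewriting in the proof of Corollary \ref{cor:pair}, all hypotheses of Theorem \ref{thm:main}(a) other than (C3) hold.

\section{Representation by a decoupling field}

We return to \eqref{nl} and take $\F_0$ atomless. The decoupling field of \cite{HL} is affine in the state and depends on the law through its mean. Here it is a nonlinear function of the state and of the whole law. We add the following assumption.
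\begin{itemize}
\item[\textbf{(B3)}] The coefficients $b,\sigma$ are deterministic. Moreover $F_t(\xi)=f(t,\xi,\Law(\xi))$ and $H(\xi)=h(\xi,\Law(\xi))$, where $f,h$ are deterministic, Borel and $K$-Lipschitz on $\R^m\times\mathcal P_1$.
\end{itemize}

\begin{Theorem}\label{thm:field}
Under (B1)--(B3), there is a function $U:[0,T]\times\R^m\times\mathcal P_1\to\R^m$ such that every solution of \eqref{nl}, from any initial time, satisfies $Y_t=U(t,X_t,\Law(X_t))$, and
\begin{equation}\label{lipU}
|U(t,x,\mu)-U(t,x',\mu')|\le2\Lambda_t|x-x'|+C\,\cW_1(\mu,\mu').
\end{equation}
The constant $C$ does not depend on $t$, $m$ or $\sigma$. If $\eta\in L^2$, then $(X,Y,Z)\in\mathbb S^2\times\mathbb S^2\times\mathbb H^2$.
\end{Theorem}
\begin{proof}
Apply \eqref{sm} to a pair which equals $(x,x')$ on an event of probability $\varepsilon$, and whose two entries coincide elsewhere, with conditional law $\mu$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sgn(x-x')\cdot(f(t,x,\mu)-f(t,x',\mu))\ge0$, and likewise for $h$. So (B2) still holds if the laws are frozen along a continuous flow $\boldsymbol\mu=(\mu_s)_{t\le s\le T}$ in $\mathcal P_1$.

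By Theorem \ref{thm:L1}, the frozen system started from $x$ at time $t$ can be solved in the filtration of $(W_s-W_t)_{s\geq t}$. By independence, this is also its solution in $(\F_s)$. Thus its value $Y_t=u^{\boldsymbol\mu}(t,x)$ is deterministic. Treating a change of flow as a source in Lemma \ref{lem:apriori}, we get
\[
|u^{\boldsymbol\mu}(t,x)-u^{\boldsymbol\mu'}(t,x')|\le2\Lambda_t|x-x'|+K(1+T)\sup_s\cW_1(\mu_s,\mu'_s).
\]
Frozen solutions can be pasted along finite $\F_t$-measurable partitions. Hence the frozen solution started from a simple $\xi$ has $Y_t=u^{\boldsymbol\mu}(t,\xi)$, and its marginal laws depend only on $\Law(\xi)$. By Lemma \ref{lem:apriori}, both facts extend to all $\xi\in L^1(\F_t)$.

Now let $\boldsymbol\mu$ be the flow of laws of the forward component of \eqref{nl} started from $(t,\xi)$. If $\Law(\xi')=\Law(\xi)$, the frozen solution started from $\xi'$ has the marginals $\boldsymbol\mu$, so it solves \eqref{nl}. By uniqueness, $\boldsymbol\mu$ depends only on $t$ and $\mu=\Law(\xi)$. Lemma \ref{lem:apriori} with an optimal coupling gives $\sup_s\cW_1(\mu_s,\mu'_s)\le C_0\cW_1(\mu,\mu')$. The function $U(t,x,\mu)=u^{\boldsymbol\mu}(t,x)$ therefore satisfies the representation and \eqref{lipU}.

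Finally, $|U(t,0,\Law(X_t))|\le\|Y_t\|+2\Lambda_0\|X_t\|$ is bounded in $t$, so $|Y_t|\le C(1+|X_t|)$. For $\eta\in L^2$, the standard estimates for SDEs and BSDEs give the stated integrability.
\end{proof}

\begin{remark}
By \eqref{lipU}, solutions started at time $t$ from $\xi,\xi'\in L^2$ satisfy $\E|\Delta Y_t|^2\le C\,\E|\Delta\xi|^2$, uniformly in $t$. This is the a priori bound with which Chassagneux, Crisan and Delarue \cite{CCD} extend classical solutions of the master equation from short to arbitrary horizons, under their smoothness assumptions on the data. It was verified for the affine class in \cite[Remark 3.8]{HL}. We do not study the differentiability of $U$ here.
\end{remark}

\end{document}
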